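# A Short Proof of the Exceptional Family Alternative for Variational Inequalities under a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhao and Han asserts that a continuous variational inequality in $R^n$ has a solution or an exceptional family of elements. We obtain each member of the family as a fixed point of one explicit bounded map. The fixed point comes from a Gaussian integral, so no topological existence theorem is quoted. The multipliers in the definition of an exceptional family require the Karush–Kuhn–Tucker conditions to hold for projections onto the feasible set. The original proof uses this hypothesis without stating it, and we show that the theorem is false without it. We prove the theorem under exactly that hypothesis, and its multiplier-free form for every nonempty closed convex set.

**Key words:** Brouwer's theorem, Constraint qualification, Exceptional family of elements, Variational inequality

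## 1. Introduction

Consider a nonempty feasible set

$$K=\{x\in R^n: g(x)\le 0,\ h(x)=0\},$$

where $g:R^n\to R^m$ has convex, continuously differentiable components and $h:R^n\to R^l$ is affine. For a continuous map $f:R^n\to R^n$, a solution of the variational inequality $VI(K,f)$ is a point $x^*\in K$ with

$$(u-x^*)^Tf(x^*)\ge 0\quad\text{for all }u\in K.$$

The choice $K=R^n_+$ gives the nonlinear complementarity problem.

Smith [14] and Isac, Bulavski and Kalashnikov [5] showed that a complementarity problem without solutions has an unbounded family of points of a special form. Zhao and Han [16, Theorem 2.1] carried this alternative over to $VI(K,f)$, using the topological degree and the theorems of Poincaré–Bohl and Kronecker. Later versions rest on the Leray–Schauder alternative [4, 7] or on $(0,k)$-epi mappings [6]. For the connection with coercivity conditions, see [1]. The shortest earlier route known to us applies the Leray–Schauder alternative to $p(x)=P_K(x-f(x))$, where $P_K$ is the projection onto $K$. That alternative is in turn deduced from Brouwer's theorem by a radial retraction and a distinction of cases, as in [13].

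The proof given here starts from the following observation. If there is no solution, then for $\hat x\in K$ and $r>0$ the map

$$x\mapsto \hat x+r\,\frac{p(x)-x}{\|p(x)-x\|}$$

is continuous and bounded, and any of its fixed points serves as the $r$-th member of the family. A short computation shows that such a point exists.

The ingredients have classical sources. Normalizing a nonvanishing vector field is the device in the usual proof of the lemma on zeros of vector fields [2, Section 9.1]. Our computation uses an integral of the kind found in Heinz [3] and Lax [8], together with the idea of Milnor [9] and Rogers [12] of continuing an identity from small values of a parameter. A Gaussian weight lets us combine the two. Gaussian integrals also appear in path-integral derivations of fixed point theorems; see [15].

The statement in [16] needs one correction. Its proof invokes the Karush–Kuhn–Tucker (KKT) conditions for the projection onto $K$, which can fail for convex constraints. We make their validity an explicit hypothesis, (Q), and assume nothing else beyond [16].

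Section 2 contains the whole proof. Section 3 applies it to solvability and shows that (Q) cannot be omitted. Section 4 compares the proof with the earlier ones.

## 2. Definition and main theorem

We write $\|\cdot\|$ for the Euclidean norm, $E$ for the identity matrix and $\nabla$ for the Jacobian matrix. For a nonempty closed convex set $K$, the nearest point $P_K(z)$ is characterized among the points $y\in K$ by

$$(z-y)^T(u-y)\le 0\quad\text{for all }u\in K, \tag{1}$$

as one sees by expanding $\|y+s(u-y)-z\|^2$ for $0\le s\le 1$. Adding two instances of (1) gives $\|P_K(z)-P_K(z')\|\le\|z-z'\|$, so $P_K$ is continuous.

Our only lemma is a form of Brouwer's theorem. A reader who accepts that theorem can apply it to a closed ball containing the range of $G$ and skip the proof.

**LEMMA 2.1.** *Every bounded continuous map $G:R^n\to R^n$ has a fixed point.*

*Proof.* Suppose that $\|G\|\le b$ and that $G$ has no fixed point. Multiply $G$ by a continuous, compactly supported function with values in $[0,1]$ that equals $1$ on the ball $\|x\|\le b$. This creates no fixed point, since any fixed point would lie in that ball. Now $\|x-G(x)\|/(1+\|x\|)$ is continuous and positive, and tends to $1$ at infinity. It is therefore at least $2\delta$ for some $\delta>0$. Replacing $G$ by a smooth, compactly supported map uniformly within $\delta$ of it, we have

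$$\|x-G(x)\|\ge\delta(1+\|x\|)\quad\text{for all }x. \tag{2}$$

Fix $k>0$ and put

$$I(t)=\int_{R^n}e^{-k\|x-tG(x)\|^2}\det\big(E-t\nabla G(x)\big)\,dx .$$

The exponent and the determinant are polynomials in $t$ with coefficients continuous in $x$, and they depend on $t$ only when $x$ lies in the compact support of $G$. Hence $I$ extends to an entire function of $t$.

For small real $t$, the map $x\mapsto x-tG(x)$ has positive Jacobian determinant, and it is a bijection of $R^n$ by the contraction principle. A change of variables gives $I(t)=\int e^{-k\|y\|^2}dy=(\pi/k)^{n/2}$. By analyticity, $I(1)$ has the same value. With $C=\sup|\det(E-\nabla G)|$, inequality (2) yields

$$(\pi/k)^{n/2}=I(1)\le C\int_{R^n}e^{-k\delta^2(1+\|x\|^2)}dx=C\delta^{-n}e^{-k\delta^2}(\pi/k)^{n/2}.$$

This is false for large $k$. ∎

The following definition is that of [16].

**DEFINITION 2.1.** Let $K$ be given by $g$ and $h$, and let $\hat x\in K$. A family $\{x^r\}\subset K$ with $\|x^r\|\to\infty$ as $r\to\infty$ is an *exceptional family* for $VI(K,f)$ with respect to $\hat x$ if for every $r$ there are $\alpha_r>1$, $\lambda_r\in R^m_+$ and $\mu_r\in R^l$ such that $y^r=\alpha_rx^r+(1-\alpha_r)\hat x$ lies in $K$ and

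$$f(x^r)=-(\alpha_r-1)(x^r-\hat x)-\tfrac12\big[\nabla g(y^r)^T\lambda_r+\nabla h(y^r)^T\mu_r\big],\qquad \lambda_r^Tg(y^r)=0. \tag{3}$$

For $y\in K$ put

$$M(y)=\Big\{\tfrac12\big[\nabla g(y)^T\lambda+\nabla h(y)^T\mu\big]:\ \lambda\in R^m_+,\ \mu\in R^l,\ \lambda^Tg(y)=0\Big\}.$$

Since $y^r-x^r=(\alpha_r-1)(x^r-\hat x)$, multipliers satisfying (3) exist exactly when

$$x^r-f(x^r)-y^r\in M(y^r). \tag{4}$$

The hypothesis used in [16], just after equation (6) there, is that the KKT conditions hold at the minimizer of $\|y-z\|^2$ over $y\in K$. In our notation it reads

$$z-P_K(z)\in M(P_K(z))\quad\text{for all }z\in R^n. \tag{Q}$$

Condition (Q) holds whenever some point of $K$ satisfies every non-affine inequality constraint strictly [11, Theorems 28.2 and 28.3]. This covers Slater's condition and all systems of affine constraints, and in particular complementarity problems.

**THEOREM 2.1.** *Let $K\subset R^n$ be nonempty, closed and convex, let $\hat x\in K$, and let $f:R^n\to R^n$ be continuous. Suppose that $VI(K,f)$ has no solution.*

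(a) *For every $r>0$ there are $x^r\in K$ and $\alpha_r>1$ such that*

$$\|x^r-\hat x\|=r,\qquad P_K(x^r-f(x^r))=\alpha_rx^r+(1-\alpha_r)\hat x. \tag{5}$$

(b) *If $K$ is given by $g$ and $h$ and (Q) holds, then $\{x^r\}$ is an exceptional family with respect to $\hat x$.*

*Proof.* Put $p(x)=P_K(x-f(x))$. By (1), a point with $p(x)=x$ would solve $VI(K,f)$. So $p(x)-x$ never vanishes, and Lemma 2.1 gives a point $x^r$ with

$$x^r=\hat x+r\,\frac{p(x^r)-x^r}{\|p(x^r)-x^r\|}.$$

Taking $\alpha_r=1+\|p(x^r)-x^r\|/r>1$ and rearranging, we obtain (5). By (5), $x^r$ lies on the segment from $\hat x\in K$ to $p(x^r)\in K$, so $x^r\in K$. This proves (a).

Also by (5), $\|x^r\|\to\infty$ and $y^r=p(x^r)\in K$. Condition (Q) at $z=x^r-f(x^r)$ is then (4), which proves (b). ∎

**COROLLARY 2.1** (the Zhao–Han alternative). *Let $K$ be nonempty and given by constraints satisfying (Q), and let $f:R^n\to R^n$ be continuous. Then $VI(K,f)$ has a solution, or it has an exceptional family with respect to every $\hat x\in K$.*

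## 3. Applications

Part (a) of Theorem 2.1 is enough for existence results. For instance, it gives the solvability assertion of [16, Theorem 3.1] with no constraint qualification.

**THEOREM 3.1.** *Let $K\subset R^n$ be closed and convex, let $\hat x\in K$, and let $f:R^n\to R^n$ be continuous. Suppose that every sequence in $K$ whose norms tend to infinity has a member $x$ with $(x-\hat x)^Tf(x)\ge0$. Then $VI(K,f)$ has a solution.*

*Proof.* Otherwise take $x^r$ and $\alpha_r$ from Theorem 2.1(a). By (5), inequality (1) with $z=x^r-f(x^r)$ and $u=\hat x$ becomes

$$\alpha_r\big[f(x^r)+(\alpha_r-1)(x^r-\hat x)\big]^T(x^r-\hat x)\le0 .$$

Hence $(x^r-\hat x)^Tf(x^r)\le-(\alpha_r-1)r^2<0$ for $r=1,2,\dots$, contrary to the hypothesis. ∎

The alternative with multipliers, on the other hand, does need a hypothesis on the constraints.

**EXAMPLE 3.1.** Take $n=2$, $g(x)=x_1^2$, no equality constraints, and $f\equiv(1,-1)^T$. Then $K=\{0\}\times R$ is nonempty and unbounded. No $x\in K$ is a solution, since $u=x+(0,1)^T$ gives $(u-x)^Tf(x)=-1$. There is no exceptional family with respect to any $\hat x\in K$ either. Indeed, $\nabla g$ vanishes on $K$ and $x^r_1=\hat x_1=0$, so the first coordinate of (3) reads $1=0$. Thus [16, Theorem 2.1] is false as printed.

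In fact, every failure of (Q) produces a counterexample once a free variable is added.

**PROPOSITION 3.1.** *Let $K$ be nonempty and given by $g$ and $h$, and describe $K\times R$ by the same constraints. Then (Q) holds for $K$ if and only if, for every continuous $F:R^{n+1}\to R^{n+1}$, the problem $VI(K\times R,F)$ has a solution or an exceptional family.*

*Proof.* Since $P_{K\times R}(z,s)=(P_K(z),s)$, condition (Q) passes from $K$ to $K\times R$, and Corollary 2.1 gives the alternative.

Conversely, fix $z\in R^n$ and let $F(x,s)=(x-z,-1)$. Comparing $(x,s)$ with $(x,s+1)$ shows that there is no solution, so there is an exceptional family. The first $n$ coordinates of (4) give $z-y\in M(y)$ for some $y\in K$. Let $\lambda,\mu$ be corresponding multipliers. Since $g$ is convex and $h$ is affine, every $u\in K$ satisfies

$$2(z-y)^T(u-y)\le\lambda^T\big(g(u)-g(y)\big)+\mu^T\big(h(u)-h(y)\big)=\lambda^Tg(u)\le0 .$$

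By (1), $y=P_K(z)$. This proves (Q). ∎

## 4. Final remarks

The proof in [16] quotes the existence of the degree, its homotopy invariance and its solution property. A complete development of these takes several pages; see [10, Section 2]. That proof then distinguishes whether a homotopy vanishes on a boundary and, if it does, whether its parameter is $0$, $1$ or in between.

The Leray–Schauder route avoids the degree. Written out with the analytic proof of Brouwer's theorem in [12], it has four stages:

1. Prove the no-retraction theorem.
2. Construct a retraction to deduce Brouwer's theorem.
3. Use a second retraction and two cases to deduce the Leray–Schauder alternative.
4. Apply that alternative to $p$.

The proof in Section 2 consists of one integral and one fixed point equation. It needs neither retraction and has no cases, and it gives $\alpha_r$ by a formula. The simplification lies in the argument: as a statement, Theorem 2.1(a) is also a consequence of the Leray–Schauder alternative.

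Finally, no proof can avoid the content of Lemma 2.1, because the lemma is a special case of the theorem. Take $K=R^n$, $\hat x=0$ and $f(x)=x-G(x)$ with $G$ bounded and continuous. An exceptional family would satisfy $G(x^r)=\alpha_rx^r$ with $\alpha_r>1$ and $\|x^r\|\to\infty$, which is impossible. So there is a solution, and it is a fixed point of $G$. This is why we have proved the lemma rather than cited it.
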